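# Sharp Thresholds for the Failure of Independent Guidance in Bayesian Sparse Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Univariate-Guided Sparse Regression (BUGS) uses marginal association scores to modulate a regularized horseshoe prior. Its contraction theory requires guidance that is independent of the response given the design, and covers only $p=O(n)$. We determine how far posterior consistency extends beyond that range. We assume an i.i.d. Gaussian design, known noise variance, an $s$-sparse signal of fixed norm with $s\log p=o(n)$, and $L=\log(p/n)\to\infty$ with $L^3\le n$. The unguided posterior is then consistent, but bounded guidance that never sees the noise can make it inconsistent. For clipped marginal scores from a growing number of independent replicate responses, and under a minimum-signal condition, we find the transition with its exact constant. Below it the posterior concentrates at the truth, and above it the posterior concentrates at zero, although the scores rank every active predictor first. With noiseless scores and the worst clipping level, the transition occurs at $s\asymp n/L^{5/3}$. Consistency under every bounded noise-independent guidance vector has threshold $s\asymp n(\log L)^2/L^2$. It therefore holds throughout the range $s\log p=o(n)$ if and only if $L=O(\sqrt{\log n}\,\log\log n)$.

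## 1 Introduction

Regression with many more predictors than observations is often supported by side information about which predictors matter. Global–local priors, such as the horseshoe and its regularized form (Carvalho et al., 2010; Piironen and Vehtari, 2017), can absorb this information through their predictor-specific scales. Without side information, contraction of sparse posteriors has been studied extensively (Castillo et al., 2015; van der Pas et al., 2017; Song and Liang, 2023).

Das (2026) introduced BUGS, in which clipped marginal scores rescale a regularized horseshoe and the weight given to the scores is learned. Theorem 2 of that paper proves contraction for bounded guidance that is deterministic, or independent of the likelihood sample given the design. It assumes that suitable tests and sieves exist. It also assumes $\|X\|_{\rm op}=O(\sqrt n)$, which forces $p=O(n)$. The extension to $p/n\to\infty$, the regime that motivates the method, is left open there.

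One might expect this extension to hold for any well-behaved design, since the guidance does not reuse the noise and its learned weight can be near zero. In this paper, we show that it fails for i.i.d. Gaussian designs, and we locate the failure. Put $L=\log(p/n)$, and let $\omega$ be the noise variance of an auxiliary response observed on the same design. Under Assumptions (C1)–(C2) of Section 3, which include $s\log p=o(n)$, there are three regimes.

| Bounded guidance | The posterior is consistent if | It can be inconsistent if |
|---|---|---|
| Independent of design and noise | always | never |
| A function of the auxiliary marginal scores | $sL=o(n\min\{\omega,1\}+nL^{-2/3})$ | $\omega\to0$ and $sL\ge C(n\omega+nL^{-2/3})$ |
| Independent of the noise given the design | $s\le c_1n(\log L)^2/L^2$ | $s\ge C_1n(\log L)^2/L^2$ |

Our main result refines the second row. For clipped scores and signals of comparable size, it gives the exact threshold and the posterior limit on both sides. One consequence is that collecting more auxiliary data can turn a consistent posterior into one that concentrates at zero.

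## 2 The Guided Prior and Independent Guidance

### 2.1 Model setup

We observe $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has columns $x_j$ and $\varepsilon\sim N_n(0,I_n)$. As in the contraction theory of Das (2026), the noise variance is known. Given a guidance vector $z\in\mathbb R^p$, the BUGS prior is

$$
\beta_j\sim N(0,\kappa_j^2),\qquad
\kappa_j^2=\frac{c^2\tau_j^2\lambda_j^2}{c^2+\tau_j^2\lambda_j^2},\qquad
\tau_j=\tau e^{\eta z_j/2}. \tag{1}
$$

The variables $\lambda_j\sim C^+(0,1)$, $\tau\sim C^+(0,\tau_0)$, $c^2\sim{\rm IG}(a_c,b_c)$ and $\eta\sim N^+(0,\sigma_\eta^2)$ are independent, and their hyperparameters are fixed.

The posterior *concentrates at* $\beta^\circ$ if $\Pi(\|\beta-\beta^\circ\|>\gamma\mid y,z)\to0$ in probability for every $\gamma>0$, where $\|\cdot\|$ is the Euclidean norm. It is *consistent* if it concentrates at $\beta_0$.

### 2.2 Guidance statistics

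We call $z$ *admissible* if $(X,z)$ is independent of $\varepsilon$ and $\max_j|z_j|\le L$. For large $n$ this includes all the bounded guidance allowed by Das (2026).

Our main example uses an auxiliary response on the same design:

$$
y'=X\beta_0+\sqrt\omega\,\varepsilon',\qquad Z_j=x_j^\top y'/\|y'\|, \tag{2}
$$

where $\varepsilon'\sim N_n(0,I_n)$ is independent of $(X,\varepsilon)$. The mean of $N$ replicate responses has $\omega=1/N$, and $\omega=0$ gives noiseless scores.

We say that the guidance is *clipped at level* $\zeta=\zeta_n$ if $z_j=h(|Z_j|)$, where:

- $h$ is nondecreasing, satisfies $|h|\le L$, and may depend on $Z$;
- for every $\delta\in(0,1)$ there is $c_\delta>0$ such that, with probability tending to one, $h((1+\delta)\zeta)=\sup h$ and $h((1-\delta)\zeta)\le\sup h-c_\delta$.

Two bounded examples are $z_j=\min\{|Z_j|/\zeta,1\}$ and $z_j=\mathbf 1\{|Z_j|\ge\zeta\}$. The *BUGS statistic* of Das (2026) standardizes $\log(|Z_j|/\sqrt n+\epsilon)$ across $j$, for a fixed $\epsilon>0$, and clips it at $\pm C_z$. If $C_z\to\infty$ and $C_z=O(\sqrt L)$, it is clipped at level $\zeta=\sqrt{1-2/\pi}\,C_z$ (Section S2).

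### 2.3 Relation to earlier work

Busatto and van de Wiel (2023) let external covariates inform horseshoe scales. Banerjee et al. (2020) prove robustness to uninformative side information in sparse mean estimation. The closest regression theory is that of Rognon-Vael et al. (2025) and Rognon-Vael and Rossell (2025). They prove selection consistency for learned blockwise penalties and inclusion probabilities, even with uninformative blocks, under minimum-signal conditions. These results do not cover prior (1), and we know of no earlier inconsistency threshold for noise-independent guidance.

Selecting predictors by their chance correlation with the *noise* is a classical source of bias (Freedman, 1983; Fan et al., 2012). Our failures come from chance correlation with the *signal*. Reeves et al. (2019) establish an information-theoretic all-or-nothing transition in sparse regression. Ours occurs where consistent estimation is easy, and is caused by the prior.

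The proofs borrow three devices: the testing argument of Ghosal et al. (2000), the combination of a second moment with concentration due to Frieze (1990), and a version of the blockwise greedy encoder of Venkataramanan et al. (2014).

## 3 Theoretical Properties

Let $S$ be the support of the deterministic vector $\beta_0$, and let $s=|S|$. We use the following assumptions.

- **(C1) Dimensions:** $L=\log(p/n)\to\infty$, $L^3\le n$ and $s\log p=o(n)$.
- **(C2) Design and signal:** $X$ has independent $N(0,1)$ entries and is independent of $\varepsilon$, and $\|\beta_0\|^2=R$ for a fixed $R>0$.
- **(C3) Minimum signal:** $\min_{j\in S}|\beta_{0j}|\ge b/\sqrt s$ for a fixed $b>0$.

Under (C1)–(C2), the sparsity, noise and bounded-signal conditions of Das (2026) hold. The restricted eigenvalue condition holds with probability tending to one (Raskutti et al., 2010). The operator-norm condition fails, and we assume no tests or sieves. Complete proofs are in the Supplementary Material.

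### 3.1 Marginal guidance

Define

$$
\Psi(x)=x\int_0^xe^{w^2/2}\,dw-e^{x^2/2},
$$

and let $x_*\approx1.307$ be its unique positive root.

**Theorem 1 (Exact threshold for posterior collapse).** *Assume (C1)–(C3) and $\omega\to0$. Let the guidance be clipped at level $\zeta$, where $\zeta\to\infty$ and $\limsup\zeta^2/(2L)<1$. Put*

$$
H=s\Big(L-\frac{\zeta^2}{2}\Big),\qquad
T=\frac{n\omega}{2}+\frac{3n}{4}\Big(\frac{x_*^2R}{\zeta^2}\Big)^{2/3}.
$$

*(a) If $\limsup H/T<1$, the posterior concentrates at $\beta_0$.*

*(b) If $\liminf H/T>1$, the posterior concentrates at $0$.*

*In both cases, with probability tending to one, $\min_{j\in S}|Z_j|>\max_{j\notin S}|Z_j|$ and every active predictor receives the largest guidance value. Moreover, $\Pi(\|X(\beta-\beta_0)\|^2>\gamma n\mid y,z)\to0$ in probability for every $\gamma>0$.*

In case (b), a posterior draw recovers the regression function on the observed design, yet its excess risk on a new observation tends to that of the zero vector.

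The quantities $H$ and $T$ are the costs, in log marginal likelihood, of two explanations of the data. Clipping ties the active predictors with roughly $ne^{L-\zeta^2/2}$ inactive ones, and locating the active predictors among them costs $H$. Alternatively, an inactive coefficient vector of small squared norm $t$ can imitate $y'$, at prior cost $nx_*^2R/(2\zeta^2t)$. Its error resembles extra noise of variance $t$ and costs only $nt^2/4$. Minimizing over $t$ gives the second term of $T$. The first term pays for the noise in $y'$.

For $\omega=0$, the critical sparsity is smallest at $\zeta^2=4L/5$, where it equals

$$
(5/4)^{5/3}(x_*^2R)^{2/3}\,\frac{n}{L^{5/3}}\approx2.07\,R^{2/3}\frac{n}{L^{5/3}}.
$$

We next show that no other use of the scores fails at a smaller order of sparsity.

**Theorem 2 (Consistency under marginal guidance).** *Assume (C1)–(C2). Let $\omega=\omega_n\ge0$ be arbitrary, and let $z$ be any admissible function of $Z$. If*

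$$
sL=o\big(n\min\{\omega,1\}+nL^{-2/3}\big),
$$

*then the posterior is consistent. In particular, (C1)–(C2) alone give consistency for admissible guidance that is independent of $(X,\varepsilon)$, including $z=0$.*

As an illustration, take $p=n^2$ and signals of equal size with $n/L^{5/3}\ll s\ll n/L$. Use $z_j=\min\{|Z_j|/\zeta,1\}$ with $\zeta^2=4L/5$, and put $N_*=5n/(6sL)$. For any fixed $\gamma\in(0,1)$, the posterior is consistent with at most $(1-\gamma)N_*$ auxiliary replicates. With at least $(1+\gamma)N_*$ replicates, it concentrates at zero.

Approximate collapse also occurs with a fixed clipping constant and a fixed number of replicates, when $s\log p/n$ is a small constant.

**Corollary 1 (Fixed clipping).** *Assume (C2), with $p=n^2$ and signals of equal size. For every $\gamma>0$ there are constants $C_z$, $N$ and $\varrho\in(0,\gamma)$ such that, for $s=\lfloor\varrho n/\log p\rfloor$ and the BUGS statistic computed from $N$ replicates,*

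$$
\limsup_{n\to\infty}E\,\Pi(\|\beta\|>\gamma\mid y,z)\le\gamma.
$$

### 3.2 Arbitrary independent guidance

The contraction theorem of Das (2026) allows any bounded guidance that is deterministic given the design. The threshold for this larger class is lower.

**Theorem 3 (Threshold for arbitrary guidance).** *Assume (C1)–(C2). There are an absolute constant $c_1>0$ and a constant $C_1=C_1(R)$ with the following properties.*

*(a) If $s\le c_1n(\log L)^2/L^2$, the posterior is consistent for every admissible guidance.*

*(b) If $s\ge C_1n(\log L)^2/L^2$ and (C3) holds, there is $z\in\{0,1\}^p$, determined by $(X,\beta_0)$, for which*

$$
\Pi\big(\|\beta-\beta_0\|\le\min\{1,b/4\}\mid y,z\big)\to0\quad\text{in probability}.
$$

This identifies the range of dimensions in which the usual sparsity condition suffices.

**Corollary 2 (Dimensional limit).** *Let $L\to\infty$ and $L^3\le n$. The posterior is consistent for every bounded admissible guidance and every sequence satisfying (C2) and $s\log p=o(n)$ if and only if*

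$$
\log(p/n)=O\big(\sqrt{\log n}\,\log\log n\big).
$$

In particular, this guarantee fails for $p=n^{1+\gamma}$, for every fixed $\gamma>0$.

## 4 Discussion

Independence of the guidance from the noise is not enough to protect BUGS in ultra-high dimensions. In our setting, guidance computed from new subjects preserves consistency throughout the usual sparsity range. Guidance computed from new measurements on the same subjects need not. This supports splitting by subject, as in the half-sample sensitivity analysis of Das (2026).

Our results have several limitations. They concern the exact posterior with known variance and an i.i.d. Gaussian design whose columns are not restandardized. The positive results establish consistency rather than a rate. The constants in Theorem 3 do not match, and Theorem 1 does not treat $H/T\to1$. Finally, the thresholds are asymptotic and do not establish failure at any particular sample size.

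## Supplementary Material

### S1 Preliminary bounds

We write "whp" for "with probability tending to one", and put $\ell=\log L$. The positive constants $C$ and $c_0$ may change between lines and may depend on fixed tolerances. Constants in $O(\delta)$ do not depend on $\delta$. Note that $n/L\ge n^{2/3}\ge L^2$. We work on the whp event that $n/2\le\|x_j\|^2\le2n$ for all $j$.

We use the following standard inequalities.

- **(I1)** An $A$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$, in a given direction, with probability at most $e^{-u^2/(2A^2)}$.
- **(I2)** Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson's inequality).
- **(I3)** $P(\chi_m^2\le um)\le(eu)^{m/2}$.
- **(I4)** If $\xi\sim N(0,K)$, then $P(\|\xi\|^2\le\frac12{\rm tr}K)\le\exp\{-({\rm tr}K)^2/(16\|K\|_F^2)\}$ (Laurent and Massart, 2000).
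- **(I5)** A noncentral chi-square variable satisfies $P(\chi_n^2(\nu)\le n+\nu/2)\le\exp\{-\nu^2/(16(n+2\nu))\}$ (Birgé, 2001).

Let $\theta=(\tau,\eta,c)$ and $\bar\tau=\max_j\tau_j$, and let $\Pi_\theta$ be the product prior on $\beta$ given $\theta$. Define

$$
\mathcal M(A)=\int_A e^{(\|\varepsilon\|^2-\|y-X\beta\|^2)/2}\,d\Pi(\beta\mid z),\qquad\mathcal M=\mathcal M(\mathbb R^p).
$$

The posterior probability of $A$ is $\mathcal M(A)/\mathcal M$. The integrand has mean one given $(X,z)$. Hence, for a set $A$ determined by $(X,z)$,

$$
\mathcal M(A)\le n\,\Pi(A\mid z)\quad\text{whp}. \tag{3}
$$

We will repeatedly restrict $\theta$ to a set $\Theta_0$ of the following kind. For each $c\in[1,2]$, and each $\eta$ in a subinterval of $[0,CL]$ of length at least $1/L$, the set contains an interval $\bar\tau\in[u,(1+1/n)u]$ with $p^{-2}\le u\le1$. On these intervals $|\log\tau|=O(L^2+\log n)$, and the density of $\log\tau$ is at least $c_0e^{-|\log\tau|}$. Therefore

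$$
\Pi(\Theta_0)\ge e^{-Cn/L}. \tag{4}
$$

**Lemma 1 (Sparse lower bound).** *Let $c\ge1$ and $\bar\tau\le n^{-1/2}$. Let $\beta^*$ be supported on a set $J$ of size $m\le n$, with $\|\beta^*\|^2\le4R$. Then*

$$
\log\int e^{-\|y-X\beta\|^2/2}d\Pi_\theta\ge-\tfrac12\|y-X\beta^*\|^2+\sum_{j\in J}\log(\sqrt n\tau_j)-Cm\log\frac{en}m-2\sqrt n\sum_{j\notin J}\tau_j .
$$

*Proof.* Symmetry of $\beta_j$, Jensen's inequality and the identity $E\log(1+u^2\lambda_j^2)=2\log(1+u)$ give, for any vector $\xi$,

$$
Ee^{-\|\xi-x_j\beta_j\|^2/2}\ge e^{-\|\xi\|^2/2}E(1+\|x_j\|^2\tau_j^2\lambda_j^2)^{-1/2}\ge e^{-\|\xi\|^2/2-\tau_j\|x_j\|}. \tag{5}
$$

Apply this successively to each $j\notin J$.

For $j\in J$, put $d_j=|\beta_j^*|+n^{-1/2}$. With probability at least $c_0\tau_j/d_j$ we have $\tau_j\lambda_j\in[d_j,2d_j]$, and then $\kappa_j\asymp d_j$. The density of $\beta_j$ is therefore at least $c_0\tau_j/d_j^2$ on $|\beta_j-\beta_j^*|\le n^{-1/2}$. Integrating over this symmetric interval replaces $\beta_j$ by $\beta_j^*$, at the price of a factor $c_0\sqrt n\tau_j/(nd_j^2)$. Finally, concavity gives $\sum_J\log(nd_j^2)\le m\log(2+8Rn/m)$. ∎

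Treating $s\ge n/L^2$ and $s<n/L^2$ separately shows that

$$
s\log(en/s)\le3s\ell+n/L. \tag{6}
$$

Apply Lemma 1 with $\beta^*=\beta_0$, $\eta\le1/L$ and $\sqrt n\bar\tau\in[s/p,2s/p]$. Then $\tau_j\ge\bar\tau/e$ for all $j$. By (4) and (6), every admissible guidance satisfies

$$
\log\mathcal M\ge-2sL-Cn/L. \tag{7}
$$

**Lemma 2 (Cost of locating the support).** *Fix $\theta$. Let $G\subseteq S^c$ have $|G|\ge4n$, and suppose that $\tau_j$ is constant on $G$ and at least $\max_{i\in S}\tau_i$. Put $q=\Pi_\theta(|\beta_j|>n^{-1/2})$ for $j\in G$. If $q>4n/|G|$, then $\Pi_\theta(\|\beta_G\|\le1)\le e^{-n}$. Otherwise, the probability that at least $s'$ active coordinates exceed $n^{-1/2}$ in magnitude is at most $2^s(4n/|G|)^{s'}$.*

*Proof.* In the first case, $\|\beta_G\|\le1$ requires a binomial variable with mean above $4n$ to be at most $n$, and Chernoff's bound applies. In the second case, use a union bound and the fact that $|\beta_j|$ is stochastically increasing in $\tau_j$. ∎

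**Lemma 3 (In-sample fit).** *For admissible guidance and $\gamma=\gamma_n\in[L^{-1/2},1]$, whp*

$$
\mathcal M(\|X(\beta-\beta_0)\|^2>n\gamma)\le n\,e^{-n\gamma^2/48}.
$$

*Proof.* Multiply the likelihood ratio by the indicator of the whp event $\|y-X\beta_0\|^2\le n+n^{2/3}$. Its mean given $(X,z)$ becomes $P(\chi_n^2(\nu)\le n+n^{2/3})$, where $\nu=\|X(\beta-\beta_0)\|^2$. Apply (I5) and Markov's inequality. ∎

**Lemma 4 (Small-scale expansion).** *For $B>0$, let $U=\sqrt B\beta_j$ and $\alpha=\sqrt B\tau_j$. Under $\Pi_\theta$:*

*(a) $Ee^{xU-U^2/2}\le1+\alpha e^{x^2/2}$ for every $x$.*

*(b) Suppose that $\alpha\to0$, $Bc^2\to\infty$ and $K\to\infty$, with $K=\infty$ allowed. For fixed $x$ and $i\in\{0,1,2,4\}$,*

$$
E\big[U^ie^{xU-U^2/2};|U|\le K\big]=\mathbf 1\{i=0\}+\frac{2\alpha}{\pi}\big\{\Psi^{(i)}(x)+o(1)\big\}.
$$

*Proof.* Write $U=\kappa(w)\xi$, where $\xi\sim N(0,1)$, $w=\alpha\lambda_j$ and $\kappa(w)=w\{1+w^2/(Bc^2)\}^{-1/2}\le w$. Given $w$, the expectation in (a) is

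$$
(1+\kappa^2)^{-1/2}\exp\frac{x^2\kappa^2}{2(1+\kappa^2)}\le1+e^{x^2/2}\frac{w^2}{1+w^2}.
$$

Since $E\{w^2/(1+w^2)\}=\alpha/(1+\alpha)$, part (a) follows.

For (b), let $f_K$ be the even part of $u^ie^{xu-u^2/2}\mathbf 1\{|u|\le K\}-\mathbf 1\{i=0\}$. Then $|f_K(u)|\le C\min\{1,u^2\}$ for $K\ge1$. Dominated convergence gives

$$
\frac{Ef_K(U)}{\alpha}=\frac2\pi\int_0^\infty\frac{Ef_K(\kappa(w)\xi)}{\alpha^2+w^2}\,dw\longrightarrow\frac2\pi\cdot\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{f_\infty(u)}{u^2}\,du.
$$

For $i=0$, the normalized integral is an even function of $x$ that equals $-1$ at zero and has second derivative $e^{x^2/2}$. It is therefore $\Psi(x)$. Differentiating in $x$ identifies the other cases. ∎

### S2 Conditioning on the scores, and proof of Theorem 2

Let $\mu=X\beta_0$, and decompose

$$
\beta=a\beta_0+v,\qquad v\perp\beta_0,\qquad t=\|v\|^2.
$$

On $\beta_0^\perp$, the matrix $X$ agrees with a standard Gaussian matrix $\tilde X$ that is independent of $(\mu,\varepsilon,\varepsilon')$. Choose an orthonormal basis of $\mathbb R^n$, depending only on $(\mu,\varepsilon')$, whose first vector is $y'/\|y'\|$ and in which $\mu=(\mu_1,\mu_2,0,\dots,0)$. In this basis, let $g^\top$ be the first row of $\tilde X$, and let $W$ consist of the other rows. With $P$ the projection onto $\beta_0^\perp$,

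$$
Z=\frac{\mu_1}{R}\beta_0+Pg,\qquad
\frac{\mu_1}{\sqrt n}=\frac{R}{\sqrt{R+\omega}}+o_P(1),\qquad
\mu_2^2=(1+o_P(1))\frac{nR\omega}{R+\omega}. \tag{8}
$$

Thus $Z_j=g_j$ for $j\notin S$. The prior is measurable with respect to $\mathcal F=\sigma(\mu,\varepsilon,\varepsilon',g)$, while $W$ is standard Gaussian and independent of $\mathcal F$. Taking expectations also shows that

$$
\sum_{j\notin S}g_j^2\,\mathbf 1\{g_j^2>4L\}=o_P(n). \tag{9}
$$

**The BUGS statistic.** Standardizing $\log(|Z_j|/\sqrt n+\epsilon)$ is the same as standardizing $\varphi(|Z_j|)$, where $\varphi(x)=\epsilon\sqrt n\log\{1+x/(\epsilon\sqrt n)\}$. We have $0\le\varphi(x)\le x$, and $\varphi(x)\sim x$ for $x=o(\sqrt n)$. By (8), $\sum_SZ_j^2=O_P(n)=o_P(p)$. The empirical mean and variance therefore tend to $\sqrt{2/\pi}$ and $1-2/\pi$. For $\zeta=\sqrt{1-2/\pi}\,C_z$, the unclipped statistic at $(1\pm\delta)\zeta$ is $(1\pm\delta+o_P(1))C_z$. This proves the claim in Section 2.2.

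**Averaging over $W$.** Put $\Delta=(1-a)\mu_1+\varepsilon_1-g^\top v$ and $\rho(t)=\log(1+t)-t/(1+t)$. The function $\rho$ is increasing, satisfies $\rho(t)\le t^2/2$, and has $\rho(t)\sim t^2/2$ as $t\to0$. Since $Wv\sim N(0,tI_{n-1})$, the likelihood ratio has mean $e^{-\Phi(\beta)}$ given $\mathcal F$, where

$$
\begin{aligned}
2\Phi(\beta)&=\Delta^2+(n-1)\log(1+t)+\frac{\{(1-a)\mu_2+\varepsilon_2\}^2+\sum_{i\ge3}\varepsilon_i^2}{1+t}-\|\varepsilon\|^2\\
&=\Delta^2+(n-1)\rho(t)+\frac{\{(1-a)\mu_2+\varepsilon_2\}^2}{1+t}+O_P(\sqrt n).
\end{aligned}
$$

The remainder is uniform in $\beta$. For any $\mathcal F$-measurable set $A$, Markov's inequality gives

$$
\mathcal M(A)\le n\int_Ae^{-\Phi}\,d\Pi\quad\text{whp}. \tag{10}
$$

Choose $t_n\to0$ with $nt_n^2\gg sL+n/L$, and let $\mathcal G=\{t\le t_n,\ |\Delta|\le t_n\sqrt n\}$. By (7) and (10), the posterior probability of $\mathcal G$ tends to one. It remains to locate the scalar $a$.

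Fix $d\in[0,1]$. We have $v_{S^c}=\beta_{S^c}$ and, on $\mathcal G$, $|g_S^\top v_S|\le\|g_S\|=o_P(\sqrt n)$. Hence, uniformly on $\mathcal G\cap\{|1-a|\ge d\}$,

$$
\begin{aligned}
\Phi(\beta)&\ge(1-o(1))\Big\{\frac n4\|\beta_{S^c}\|^4+\frac{d^2\mu_2^2}2\Big\}-O_P(\sqrt n),\\
|g_{S^c}^\top\beta_{S^c}|&\ge d|\mu_1|-o_P(\sqrt n).
\end{aligned} \tag{11}
$$

**Proof of Theorem 2.** Fix $d>0$. By passing to subsequences, it suffices to treat two cases.

If $\omega\ge L^{-2/3}$, then (8) and (11) give $\Phi\ge c_0n\min\{\omega,1\}$ on $\mathcal G\cap\{|1-a|\ge d\}$. This dominates the exponent in (7).

If $\omega<L^{-2/3}$, then (9), (11) and the Cauchy–Schwarz inequality show that, on the same set,

$$
\Big|\sum_{j\notin S,\ g_j^2\le4L}g_j\beta_j\Big|\ge\frac d2\sqrt{nR}.
$$

Under the prior, the signs of the $\beta_j$ are independent and uniform given their magnitudes. Hoeffding's inequality therefore bounds the integral in (10) by

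$$
2e^{O_P(\sqrt n)}\sup_{u>0}\exp\Big\{-\frac{nu^2}5-\frac{d^2nR}{32Lu}\Big\}\le e^{-c_0nL^{-2/3}}.
$$

Comparison with (7) again gives consistency.

For the last assertion, deterministic guidance is a constant function of $Z$, so we may take $\omega=1$. The result holds for every deterministic sequence, and hence uniformly. Conditioning extends it to guidance independent of $(X,\varepsilon)$. ∎

### S3 Proof of Theorem 1

By (8) and (C3), whp $\min_S|Z_j|\ge c_0\sqrt{n/s}-\sqrt{2\log p}$ and $\max_{S^c}|Z_j|\le\sqrt{2\log p}$. Since $n/s\gg\log p$, the assertions about ranking and maximal guidance follow. The in-sample assertion follows from Lemma 3 and (7).

Put

$$
\Lambda=L-\zeta^2/2,\qquad t_*=(x_*^2R/\zeta^2)^{1/3},\qquad T_0=3nt_*^2/4.
$$

Then $\Lambda\asymp L$, $T_0\ge c_0nL^{-2/3}$ and $H+T=o(n)$. Fix a small $\delta>0$, and let

$$
G=\{j\notin S:(1+\delta)\zeta\le|g_j|\le(1+2\delta)\zeta\}.
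$$

Gaussian tail estimates give $|G|=p\exp\{-(1+\delta)^2\zeta^2/2+O(\log\zeta)\}$ whp, and

$$
|G|\ge ne^{\Lambda-3\delta L}\ge ne^{c_0L},\qquad
\#\{j:|Z_j|>(1-\delta)\zeta\}\le ne^{\Lambda+2\delta L}. \tag{12}
$$

Whp, $\tau_j=\bar\tau$ on $S\cup G$ for every $\theta$.

In Steps 1 and 3 we restrict to $c\in[1,2]$ and $\eta\in[4L/c_\delta,4L/c_\delta+1]$. For these values,

$$
\tau_j\le e^{-2L}\bar\tau\quad\text{whenever }|Z_j|\le(1-\delta)\zeta. \tag{13}
$$

**Step 1: lower bound from the true support.** Let $\sqrt n\bar\tau$ lie between $(s/n)e^{-\Lambda-2\delta L}$ and twice that value. By (12) and (13), $\sqrt n\sum_j\tau_j\le4s$. Apply Lemma 1 with $\beta^*=\beta_0$, together with (4) and (6). Since $\delta$ is arbitrary,

$$
\log\mathcal M\ge-H-o_P(H+T). \tag{14}
$$

**Step 2: upper bound.** We show that, for fixed $d\in[0,1]$ and $d'\ge0$,

$$
\log\mathcal M\big(\mathcal G\cap\{|1-a|\ge d,\ |a|\ge d'\}\big)\le-d^2T-H\,\mathbf 1\{d'>0\}+o_P(H+T). \tag{15}
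$$

We bound the integral in (10) for each $\theta$, with $q$ as in Lemma 2. Values of $\theta$ with $q>4n/|G|$ contribute at most $e^{-n+O_P(\sqrt n)}$. For the other values, $\beta_S$ and $\beta_{S^c}$ are independent under $\Pi_\theta$, and (11) bounds the integral by a product of three factors.

The first factor is $\exp\{-d^2n\omega/2+o_P(T)\}$.

The second factor is $1$ if $d'=0$. If $d'>0$, an active coordinate with $|\beta_j|\le n^{-1/2}$ has $|v_j|\ge d'b/(2\sqrt s)$. On $\mathcal G$ there are only $o(s)$ such coordinates. By Lemma 2 and (12), this event has probability at most $e^{-(1-O(\delta))H}$.

The third factor is

$$
I_\theta=E_\theta\Big[e^{-n'\|\beta_{S^c}\|^4/4};\ |g_{S^c}^\top\beta_{S^c}|\ge M\Big],\qquad n'\sim n,\quad M=(d-o_P(1))\sqrt{nR}.
$$

It is at most $1$, which suffices for $d=0$. Now let $d>0$. The event $c^2<b_c/(4T_0)$ has prior probability at most $e^{-T_0}$ for large $n$, so the bound $I_\theta\le1$ suffices there too. For the remaining $\theta$ we have $nc^2\to\infty$ and $q\to0$, which force $\sqrt n\bar\tau\to0$ uniformly.

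Put $B=d^{2/3}nt_*$, $U_j=\sqrt B\beta_j$, $\alpha_j=\sqrt B\tau_j$ and $x=x_*/(1+3\delta)$. Then $\bar\alpha=\max_j\alpha_j\to0$ and $Bc^2\to\infty$. The inequality $n'u^2/4\ge Bu/2-B^2/(4n')$, symmetry and a Chernoff bound give

$$
I_\theta\le2\exp\Big\{\frac{B^2}{4n'}-\frac{x\sqrt B\,M}{\zeta}\Big\}\prod_{j\notin S}E_\theta\,e^{xg_jU_j/\zeta-U_j^2/2}.
$$

We claim that the product is at most $1$ whp. Each term is even and increasing in $|g_j|$, and $\Psi((1+2\delta)x)<0$. By Lemma 4(b), the terms with $|g_j|\le(1+2\delta)\zeta$ are at most $1-c_0\alpha_j$. Applying Lemma 4(a) to the other terms, the logarithm of the product is at most

$$
\bar\alpha\Big\{-c_0|G|+\sum_{j\notin S,\ |g_j|>(1+2\delta)\zeta}e^{x^2g_j^2/(2\zeta^2)}\Big\}.
$$

The sum does not depend on $\theta$ and has mean at most $Cpe^{-(1+2\delta)^2\zeta^2/2}$. Since $\zeta\to\infty$, it is $o_P(|G|)$, which proves the claim.

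Using $x_*\sqrt R/\zeta=t_*^{3/2}$, we obtain

$$
\log I_\theta\le-\Big(\frac{x}{x_*}-\frac14-o_P(1)\Big)d^{4/3}nt_*^2\le-(1-O(\delta))\,d^2T_0.
$$

Multiplying the three factors, integrating over $\theta$ and letting $\delta\downarrow0$ proves (15).

**Step 3: lower bound from inactive predictors.** We show that

$$
\log\mathcal M\ge-T-o_P(T). \tag{16}
$$

In this step, sums over $j$ run over $S^c$.

*(i) A tilted prior.* The weighted mean $\bar g=\sum\tau_j|g_j|/\sum\tau_j$ depends on $\theta$ only through $\eta$. By (9), (12) and (13), whp

$$
\bar g\ge(1-2\delta)\zeta,\qquad\sum\tau_jg_j^2\le5L\sum\tau_j.
$$

Put $r=(x_*^2R/\bar g^2)^{1/3}$, so that $c_0L^{-1/3}\le r\le(1+O(\delta))t_*$. Now set

$$
B=nr,\quad\alpha_j=\sqrt B\tau_j,\quad u_j={\rm sign}(g_j)\sqrt B\beta_j,\quad k_j=\tfrac2\pi\Psi''(x_*)\alpha_j,\quad k=\sum k_j.
$$

Restrict $\tau$ so that $|k/(nr^2)-1|\le\delta$. Then $\bar\alpha\le Cn/|G|\le e^{-c_0L}$.

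Let $Q$ be the product law on $\beta_{S^c}$ whose $j$th factor has density, relative to $\Pi_\theta$, proportional to

$$
e^{x_*u_j-u_j^2/2}\,\mathbf 1\{|u_j|\le L^{1/4}\}.
$$

We regard a draw from $Q$ as a vector that vanishes on $S$. Since $\Psi(x_*)=0$ and $x_*\Psi'(x_*)=\Psi''(x_*)$, Lemma 4(b) shows that the normalizing constants are $1+o(k_j)$ and that, uniformly,

$$
E_Qu_j\sim k_j/x_*,\qquad E_Qu_j^2\sim k_j,\qquad E_Qu_j^4=O(k_j). \tag{17}
$$

In particular, $E_Q\,g^\top\beta\sim\{k/(nr^2)\}\sqrt{nR}$.

*(ii) Matching the first coordinate.* We have $y_1=(1+o_P(1))\sqrt{nR}$. By continuity, some $\tau$ with $|k/(nr^2)-1|\le\delta/2$ gives $E_Q\,g^\top\beta=y_1$.

Multiplying this $\tau$ by a factor in $[1,1+1/n]$ changes each coordinate's prior density by a factor $1+O(1/n)$. The same holds for $E_Qu_j$, because by symmetry it is a ratio of prior expectations of nonnegative functions. Hence the set $\Theta_0$ of permitted $\theta$ with $|E_Q\,g^\top\beta-y_1|\le1$ satisfies (4).

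Fix $\theta\in\Theta_0$. By (17), ${\rm Var}_Q(g^\top\beta)=O(Lr)=o(L)$. Both $\sum u_j$ and $\sum u_j^2$ have variance $O(k)$, and $k\to\infty$. Moreover,

$$
\log(dQ/d\Pi_\theta)=x_*\sum u_j-\tfrac12\sum u_j^2+o(k).
$$

By Chebyshev's inequality, $Q$ gives probability at least $1/2$ to the set $\mathcal B$ on which

$$
|y_1-g^\top\beta|^2\le L,\qquad\|\beta\|^2\le(1+2\delta)r,\qquad\log\frac{dQ}{d\Pi_\theta}\le(1+2\delta)\frac{nr^2}2.
$$

Removing the active coordinates by (5) costs at most $2s\sqrt n\bar\tau=o(T)$. With $y_-=(y_2,\dots,y_n)$, we obtain

$$
\int e^{-\|y-X\beta\|^2/2}d\Pi_\theta\ge V e^{-(1+2\delta)nr^2/2-o(T)},\qquad
V=\int e^{-\|y_--W\beta\|^2/2}\,Q(d\beta\mid\mathcal B). \tag{18}
$$

*(iii) Two moments.* Condition on $\mathcal F$, on the whp event $n-n^{2/3}\le\|y_-\|^2\le2n$. Let $w(\beta)$ be the mean over $W$ of the integrand of $V$. The Gaussian integral used in Section S2 gives, on $\mathcal B$,

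$$
-2\log w(\beta)\le F_0^2:=\|y_-\|^2+(1+2\delta)^2nr^2/2+n^{2/3}.
$$

For two vectors $\beta,\beta'$, let $\Sigma$ be $I_2$ plus their Gram matrix. The product of their integrands has mean

$$
\prod_{i\ge2}(\det\Sigma)^{-1/2}\exp\big(-y_i^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1/2\big).
$$

Move the off-diagonal entry of $\Sigma$ from $0$ to $\beta^\top\beta'$. Throughout, $\Sigma\succeq I_2$, so the logarithm of the $i$th factor has derivative at most $1+y_i^2$ in absolute value. The mean is therefore at most $w(\beta)w(\beta')e^{3n|\beta^\top\beta'|}$.

Since $|u|^{1/4}e^{x_*u-u^2/2}$ is bounded, $E_Q|u_j|\le CE_\theta|u_j|^{3/4}\le C\alpha_j^{3/4}$. Using the truncation and $e^u\le1+ue^u$,

$$
E_{Q\otimes Q}\,e^{3n|\beta^\top\beta'|}\le\prod_j\Big\{1+\frac Cr\,e^{3\sqrt L/r}\alpha_j^{3/2}\Big\}\le\exp(ne^{-c_0L}).
$$

The last step uses $\sqrt L/r=O(L^{5/6})$, $\sum\alpha_j\le n$ and $\bar\alpha\le e^{-c_0L}$.

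Define $V'$ as $V$, with the integrand divided by $w(\beta)$. Then $EV'=1$, $EV'^2\le4\exp(ne^{-c_0L})$ and $V\ge V'e^{-F_0^2/2}$. The Paley–Zygmund inequality yields

$$
P\big(-2\log V\le F_0^2+2\log2\ \big|\ \mathcal F\big)\ge\tfrac1{16}\exp(-ne^{-c_0L}). \tag{19}
$$

*(iv) Concentration.* By the Gibbs variational formula,

$$
F(W):=\sqrt{-2\log V}=\inf_\nu\big\{E_\nu\|y_--W\beta\|^2+2\,{\rm KL}(\nu\,\|\,Q(\cdot\mid\mathcal B))\big\}^{1/2}.
$$

Since $\|\beta\|\le1$ on $\mathcal B$, the function $F$ is 1-Lipschitz in the Frobenius norm. By (I1) and (19),

$$
E(F\mid\mathcal F)\le F_0+C+\sqrt{2ne^{-c_0L}}.
$$

By (I1) again, $F$ exceeds this mean by more than $\log n$ with probability $o(1)$. As $F_0^2=O(n)$, it follows that $-2\log V\le F_0^2+o(T)$ with conditional probability $1-o(1)$, uniformly over $\theta\in\Theta_0$.

By Fubini's theorem and Markov's inequality, whp this bound holds on a set carrying at least half the prior mass of $\Theta_0$. By (8), $\|y_-\|^2-\|\varepsilon\|^2=n\omega+o_P(T)$. Combining these facts with (18) and (4) gives

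$$
\log\mathcal M\ge-\frac{n\omega}2-(1+O(\delta))\Big(\frac14+\frac12\Big)nt_*^2-o_P(T).
$$

Letting $\delta\downarrow0$ proves (16).

**Step 4: conclusion.** In case (a), fix $d>0$ and choose $d'\in(0,1)$ with $(1-d')^2>\limsup H/T$. On $\{|a|<d'\}$ we have $|1-a|\ge1-d'$. Comparing (15) with (14) shows that both $\mathcal G\cap\{|a|<d'\}$ and $\mathcal G\cap\{|a|\ge d',|1-a|\ge d\}$ have vanishing posterior probability. Thus $a\to1$ under the posterior.

In case (b), compare (15), for $d=0$ and any $d'>0$, with (16). This gives $a\to0$. Since $\|v\|^2\le t_n$ on $\mathcal G$, the theorem follows. ∎

**Proof of Corollary 1.** For an integer $i$, take $C_z=N=i$ and $\varrho=i^{-1/2}$. Suppose the conclusion fails for all large $i$. We can then choose increasing $n_i$, with $i^2=o(\log n_i)$, at which the expectation exceeds $\gamma$. Along this sequence the assumptions of Theorem 1 hold, and $H/T\asymp\sqrt i\to\infty$. This contradicts Theorem 1(b). ∎

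### S4 Proof of Theorem 3

**Part (a).** Put $m=\lfloor n\ell/(400L)\rfloor$ and $k=\lceil nL^{-0.95}\rceil$. For large $n$ we have $s\le m$ and $2m\le k$. We first show that whp, for all $|J|\le k$ and all $2m$-sparse $v$,

$$
\|X_JX_J^\top\|_{\rm op}\le CkL,\qquad\|X_JX_J^\top\|_F^2\le Cn^2k,\qquad\|Xv\|\ge\sqrt n\,L^{-0.01}\|v\|. \tag{20}
$$

It suffices to take $|J|=k$, and there are at most $e^{2kL}$ such sets. The operator norm and the Schatten 4-norm of $X_J$ are 1-Lipschitz, with means at most $\sqrt n+\sqrt k$ and $\{nk(n+k+1)\}^{1/4}$. Apply (I1) with $u=\sqrt{6kL}$. Since $kL\ge n$ and $kL^2\le n^2$, the first two bounds follow.

For the third bound, take an $L^{-1}$-net of the unit sphere on each support of size $2m$. The nets contain at most $\binom p{2m}(3L)^{2m}\le L^{0.006n}$ points. By (I3), each point has $\|Xv\|\le2\sqrt nL^{-0.01}$ with probability at most $(CL^{-0.01})^n$. A union bound, and the first bound in (20) for the approximation error, complete the argument.

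Fix $\gamma>0$. By Lemma 3 and (7), the set $\|X(\beta-\beta_0)\|^2>nL^{-0.4}$ has vanishing posterior probability. It remains to treat

$$
\mathcal E=\{\|X(\beta-\beta_0)\|^2\le nL^{-0.4},\ \|\beta-\beta_0\|>\gamma\}.
$$

Given all its scales, the prior is $N(0,D)$ with $D$ diagonal. We show that, for large $n$, $\mathcal E$ has probability at most $L^{-m/10}$ under every such law. Put $d_0=L^{0.9}/n$.

*Case 1: at least $m$ entries of $D$ are at least $d_0$.* Let $J$ consist of $m$ of them, and condition on $\beta_{J^c}$. By (20), the covariance of $X_J\beta_J$ has $m$ eigenvalues that are at least $L^{0.88}$. By (I2) and (I3), the probability of $\mathcal E$ is at most $(enL^{-1.28}/m)^{m/2}\le L^{-m/10}$.

In the remaining cases, $J=S\cup\{j:D_{jj}\ge d_0\}$ has at most $2m$ elements. Let $D'$ be $D$ with its entries on $J$ set to zero. Any diagonal matrix $D''$ with entries in $[0,d_0]$ and trace at most $kd_0$ is a convex combination of matrices $d_0I_{J'}$ with $|J'|\le k$. By (20), $K=XD''X^\top$ then satisfies

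$$
\|K\|_{\rm op}\le CL^{0.95},\qquad\|K\|_F^2\le Cn^2kd_0^2,\qquad\tfrac n2\,{\rm tr}D''\le{\rm tr}K\le2n\,{\rm tr}D''. \tag{21}
$$

*Case 2: ${\rm tr}D'\le kd_0$.* By the last bound in (20), $\mathcal E$ implies that $\|\beta_{J^c}\|\ge\gamma/2$ or $\|X_{J^c}\beta_{J^c}\|\ge\gamma\sqrt nL^{-0.01}/4$. These two norms have means $O(L^{-0.025})$ and $O(\sqrt nL^{-0.025})$. As functions of a standard Gaussian vector, their squared Lipschitz constants are at most $d_0$ and $CL^{0.95}$. By (I1), the probability of $\mathcal E$ is at most $2e^{-c_0nL^{-0.97}}$.

*Case 3: ${\rm tr}D'>kd_0$.* Scale $D'$ down to a matrix $D''$ of trace $kd_0$. Then $X\beta$ is the sum of $\xi\sim N(0,K)$ and an independent vector, and ${\rm tr}K\ge nL^{-0.05}/2$. By (I2), (I4) and (21), the probability of $\mathcal E$ is at most $P(\|\xi\|^2\le\frac12{\rm tr}K)\le e^{-c_0k}$.

The bounds in Cases 2 and 3 are eventually smaller than $L^{-m/10}$. By (3), whp

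$$
\log\mathcal M(\mathcal E)\le-(1-o(1))\frac{n\ell^2}{4000L}.
$$

Comparison with (7) proves part (a) with $c_1=10^{-4}$.

**Part (b).** Now put $m=\lceil4n\ell/L\rceil$, and split $S^c$ into $m$ blocks, each of size at least $e^L$. Start from the residual $e_0=X\beta_0$. At step $i$, choose the column $x_j$ of block $i$ that maximizes $|x_j^\top e_{i-1}|$, and set

$$
\beta_j^*=x_j^\top e_{i-1}/\|x_j\|^2,\qquad e_i=e_{i-1}-\beta_j^*x_j.
$$

Let $J$ be the set of chosen indices, and let $\beta^*$ vanish outside $J$.

Block $i$ is independent of $e_{i-1}$. Hence the chosen column has $(x_j^\top e_{i-1})^2\ge L\|e_{i-1}\|^2$ with probability $1-o(1)$, uniformly in $i$. By Markov's inequality, whp this happens in at least half the steps. Each such step multiplies the squared residual norm by at most $1-L/(2n)$, and no step increases it. Therefore $\|e_m\|^2\le2nR/L$ whp. Pythagoras' theorem gives $\sum_J\beta_j^{*2}\|x_j\|^2\le\|e_0\|^2$, so $\|\beta^*\|^2\le4R$ whp.

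Take $z_j=\mathbf 1\{j\in J\}$. Apply Lemma 1 with $\eta\in[4L,4L+1]$ and $\sqrt n\bar\tau\in[1/2,1]$. Then $\sqrt n\sum_{j\notin J}\tau_j\le ne^{-L}$. Also $y-X\beta^*=\varepsilon+e_m$, with $e_m$ independent of $\varepsilon$. Together with (4), this gives whp

$$
\log\mathcal M\ge-C_Rn\ell^2/L,
$$

where $C_R$ depends only on $R$.

Let $A=\{\|\beta-\beta_0\|\le\min\{1,b/4\}\}$ and $G=(S\cup J)^c$. On $A$ we have $\|\beta_G\|\le1$. By (C3), at least $s/2$ active coordinates also exceed $n^{-1/2}$ in magnitude. Lemma 2 gives

$$
\Pi(A\mid z)\le e^{-n}+2^s(8n/p)^{s/2}\le e^{-sL/3}.
$$

By (3), the posterior probability of $A$ tends to zero whenever $C_1>3C_R$. ∎

**Proof of Corollary 2.** Since $\log p=L+\log n$, the stated condition is equivalent to $L^2/\ell^2=O(\log p)$. If it holds, then $s\log p=o(n)$ implies $s=o(n\ell^2/L^2)$, and Theorem 3(a) applies. If it fails, then $s=\lceil C_1n\ell^2/L^2\rceil$ satisfies $s\log p=o(n)$ along a subsequence. Theorem 3(b) applies there, with signals of equal size. ∎
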